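\documentclass[10pt,a4paper,fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem*{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Interspike-interval moment-generating function of leaky integrate-and-fire neuron with commensurate excitation and inhibition, for any positive threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A leaky integrate-and-fire neuron that receives both excitatory and inhibitory impulses is treated without the diffusion approximation. The threshold is any level above rest. The impulses have finitely many commensurate heights. They arrive as Poisson streams (Stein's model) or, more generally, as a finite-phase Markovian stream able to produce net excitation from every phase. The moment-generating function of the output interspike interval is expressed exactly through two matrix hypergeometric series. If inhibition is absent, or the voltage is bounded below at a commensurate level, it is a ratio of two finite determinants. With no lower bound it is given by an explicit infinite linear system, and the finite ratios converge to it faster than any exponential in the depth of the bound. In both cases it extends meromorphically to the complex plane and yields all moments. For threshold 2, Poisson input, equal heights and a lower bound at rest, it reduces to a Gauss hypergeometric function. Switching off the inhibition then recovers the formula of Vidybida and Shchur.
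\end{abstract}

\section{Introduction}

A neuron turns the impulses it receives into a train of output spikes. Some input impulses move its membrane voltage towards the firing threshold, and others move it away. Since they arrive irregularly, the output interspike interval (ISI) is a random variable, and one would like to derive its distribution from the statistics of the input. If the impulses are very small and very frequent, the input may be replaced by a diffusion. Otherwise the jumps must be kept. For the leaky integrate-and-fire (LIF) neuron with Poisson excitation and inhibition of fixed heights, this gives Stein's model \cite{Stein}. The review \cite[Sec.~3.4]{SG} lists its first-passage problem as unsolved.

The exact results known to us are mainly of two kinds. In the first, there is no inhibition. The voltage then decreases only continuously, and the equations for the moments can be integrated step by step from the threshold downwards; see \cite{Tuckwell,TO,WR}, and \cite{Kravchuk} for the ISI density. Vidybida and Shchur \cite{VS} found the moment-generating function in closed form for an excitatory Poisson stream and threshold 2, that is, for a threshold between one and two impulse heights.

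In the second kind, the excitatory heights are random and of exponential type, so that the overshoot above the threshold has a simple law. Inhibition can then be included \cite{JJ,BN,RS,Olmi}. The paper \cite{Olmi} also treats excitation by a constant current. For non-Poisson renewal input with exponential heights and no inhibition, the mean first-passage time has recently been found, first asymptotically \cite{Bremont} and then exactly \cite{WZ}.

Neither approach applies when excitation of fixed height is combined with inhibition. The equation to be solved then has both advanced and retarded arguments, and there is no interval on which step-by-step integration can begin. The closest earlier work is that of Cope and Tuckwell \cite{CT}. They computed the mean ISI for Poisson input by continuing an asymptotic expansion from strongly negative voltages.

In this paper the whole moment-generating function is found for this situation. Compared with \cite{VS}, inhibition is present, the threshold is any positive number, and the input may be non-Poisson and correlated. We require finitely many commensurate heights and a finite-phase Markovian input that satisfies condition (A) of Sec.~\ref{input}. The main idea is to expand the solution around all multiples of the common measure of the heights at once. The resulting series have rational recurrences and reach far enough to be matched with each other. Only the values at the expansion points then remain unknown. If the voltage has a lower bound at one of these points, there are finitely many unknowns. Without a bound the system is infinite. We prove that it is uniquely solvable and give an explicit error estimate for replacing it by a finite one. The results are collected in the Theorem of Sec.~\ref{final}. For incommensurate heights we obtain only an approximation, in Sec.~\ref{incomm}.

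\section{Preliminary results}

\subsection{Model description}

Time is measured in units of the relaxation time $\tau$. All impulse heights are integer multiples of some $\delta>0$, which is taken as the unit of voltage. Between impulses the voltage relaxes to the rest value $0$:
\[
V(t+t')=V(t)e^{-t'} .
\]
An impulse of height $j\in\mathbb Z\setminus\{0\}$ acts as
\[
V\to\max(V+j,\ell),\qquad \ell\in\{0,-1,-2,\dots\}\cup\{-\infty\}.
\]
We call $\ell$ the floor. A finite floor models the saturation of hyperpolarization, and $\ell=-\infty$ is the usual LIF neuron. The neuron fires as soon as $V>\theta$, and $V$ is then reset to $0$. The threshold $\theta>0$ is an arbitrary real number. Put
\[
K=\lfloor\theta\rfloor,\qquad
\alpha=\begin{cases}\theta-K,&\theta\notin\mathbb Z,\\ 1/2,&\theta\in\mathbb Z.\end{cases}
\]

\subsection{Input stream}\label{input}

The input is a Markovian arrival process \cite{Neuts} with signed heights. It has a phase $\phi(t)\in\{1,\dots,d\}$ and is specified by $d\times d$ matrices $D_j$, $j\in\mathbb Z$, of which finitely many are nonzero. For $j\ne0$, the entry $D_j(i,i')\ge0$ is the rate at which, in phase $i$, an impulse of height $j$ is delivered and the phase becomes $i'$. The off-diagonal entries of $D_0$ are the rates of phase changes without an impulse. The diagonal of $D_0$ makes the row sums of $\sum_jD_j$ equal to zero. We assume:
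\begin{itemize}
\item[(A)] From every phase there is a finite succession of transitions, each of positive rate, whose heights have a positive sum.
\end{itemize}
In particular, an impulse can be reached from every phase, so the eigenvalues of $D_0$ have negative real parts.

Stein's model with heights $h$ and $-g$ is the case
\[
d=1,\qquad D_h=r_+,\qquad D_{-g}=r_-,\qquad D_0=-r_+-r_-,
\]
and there (A) means $r_+>0$. Larger $d$ gives, for example, Erlang and other phase-type renewal streams, Markov-modulated Poisson streams, and their superpositions.

The following construction of the input will be convenient. Take $\Lambda>\max_i|D_0(i,i)|$, and put $P_0=I+D_0/\Lambda$ and $P_j=D_j/\Lambda$ for $j\neq0$. Let $t_1<t_2<\dots$ be a Poisson process of rate $\Lambda$, and $t_0=0$. At time $t_n$, if the phase is $i$, the height $\xi_n=j$ and the new phase $\phi_n=i'$ are drawn with probability $P_j(i,i')$. With the threshold ignored, the voltages $X_n=V(t_n)$ obey
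\begin{equation}\label{chain}
X_n=\max(Q_nX_{n-1}+\xi_n,\ell),\qquad Q_n=e^{-(t_n-t_{n-1})}.
\end{equation}
The first firing time is $T=t_\nu$, where $\nu=\min\{n:X_n>\theta\}$.

\subsection{ISI durations}

We need two facts about (\ref{chain}), valid for any initial voltage and phase. Throughout, $C$ denotes a constant that may change from line to line, and $x^-=\max(-x,0)$. Let $g$ be the largest magnitude of an inhibitory height, or $g=1$ if there is none.

First, $X_n^-\le Q_nX_{n-1}^-+g$. For $\eta>0$, dominated convergence gives $\E e^{-\eta(1-Q_n)y}\to0$ as $y\to\infty$. Hence $\E e^{\eta(Q_ny+g)}\le\frac12e^{\eta y}+C$ for all $y\ge0$. By iteration,
\begin{equation}\label{expmom}
\sup_n\E e^{\eta X_n^-}<\infty\quad\text{for every }\eta>0.
\end{equation}

Second, fix $a>0$. Concatenating the successions in (A), we obtain from each phase a succession of total height greater than $\theta+a$. If it occurs quickly enough, it carries every initial voltage $x\ge-a$ above $\theta$. So there are $m$ and $\epsilon>0$, independent of $n$, such that
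\[
\Prob(n<\nu\le n+m)\ge\epsilon\,\Prob(\nu>n,\ X_n\ge-a)
\ge\epsilon\bigl[\Prob(\nu=\infty)-\Prob(X_n<-a)\bigr].
\]
The left side tends to zero as $n\to\infty$. Thus $\Prob(\nu=\infty)\le\sup_n\Prob(X_n<-a)$. Letting $a\to\infty$ and using (\ref{expmom}), we get
\begin{equation}\label{fires}
T<\infty\quad\text{almost surely}.
\end{equation}

For initial voltage $x\in[\ell,\theta]$ and initial phase $i$, define
\begin{equation}\label{defM}
M_{ii'}(z,x)=\E_{x,i}\bigl[e^{zT};\ \phi(T)=i'\bigr],\qquad M(z)=M(z,0).
\end{equation}
For Poisson input, $M(z)$ is the ordinary moment-generating function of the ISI. In general it is a matrix that determines the whole output stream. Indeed, by the strong Markov property, $n$ consecutive ISIs have the joint moment-generating function $M(z_1)\cdots M(z_n)\mathbf 1$, where $\mathbf 1=(1,\dots,1)^{\top}$.

In this notation, the result of \cite{VS} concerns $d=1$, $D_1=-D_0=r$ and $1<\theta<2$. It reads
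\begin{equation}\label{VSformula}
M(z)=\frac{r^2}{(r-z)^2}\left[1+\frac{z}{r-z}\,
\frac{\alpha^{r-z}}{1-r\beta^{r-z}\Phi(\beta,1,r-z)}\right]
\end{equation}
near $z=0$. Here $\beta=\alpha/(1+\alpha)$, and $\Phi(\beta,1,s)=\sum_{n\ge0}\beta^n/(n+s)$ is the Lerch transcendent.

\section{A new representation of solutions of the backward equation}

Let $b\in\mathbb C^d$. The backward equation for $u(x)=M(z,x)b$ is
\begin{equation}\label{back}
xu'(x)=zu(x)+\sum_jD_ju(x+j),\qquad \ell<x<\theta,
\end{equation}
with $u(x)=b$ for $x>\theta$ and $u(x)=u(\ell)$ for $x<\ell$. We do not assume that $M$ satisfies it. Instead, we construct solutions here and identify them with $Mb$ in Sec.~\ref{ident}.

\subsection{Two hypergeometric series}

Cut the voltage axis into the cells
\[
\Delta_k^+=(k,\,k+\alpha),\qquad \Delta_k^-=(k+\alpha-1,\,k),\qquad k\in\mathbb Z.
\]
Each cell either lies in $(\ell,\theta)$ or is disjoint from it. In the first case we call it active and put $\chi_k^\pm=1$. In the second we put $\chi_k^\pm=0$.

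An integer shift maps a cell to a cell with the same sign. Write $U_k^\pm(y)=u(k+y)$ for $k+y\in\Delta_k^\pm$. On active cells, (\ref{back}) becomes
\begin{equation}\label{okubo}
(k+y)\frac{dU_k^\pm}{dy}=\bigl((A+z)U^\pm\bigr)_k,\qquad (Aw)_k=\sum_jD_jw_{k+j}.
\end{equation}
This is a possibly infinite system in Okubo's normal form \cite{Okubo}. Its singular points are integers, and we expand its regular solutions at the singular point $y=0$.

Let $\Omega$ be the set of $z\in\mathbb C$ for which all the matrices $n-z-D_0$, $n=0,1,\dots$, are invertible. Its complement is discrete and lies in $\re z>0$. For $z\in\Omega$ we introduce the following operators on sequences $w=(w_k)_{k\in\mathbb Z}$ with $w_k\in\mathbb C^d$:
\begin{align*}
&(B^\pm w)_k=\chi_k^\pm\,w_k/k\quad(k\ne0), &&(B^\pm w)_0=0,\\
&(E_n^\pm w)_k=w_k\quad(k\ne0), &&(E_n^\pm w)_0=\chi_0^\pm(n-z-D_0)^{-1}\sum_{j\ne0}D_jw_j,
\end{align*}
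where $n\ge1$. The operator $E_0$ is defined in the same way, with $n=0$ and without the factor $\chi_0^\pm$. That factor differs from $1$ only for the minus sign and $\ell=0$.

The unknowns are the values $v=(v_k)_{k\le K}$ of $u$ at the integers. Let $v^-$ be the sequence $v$ extended by $v^-_k=b$ for $k>K$. Let $v^+$ be the same sequence, except that $v^+_K=b$ if $\theta$ is an integer. Define
\begin{equation}\label{series}
\begin{split}
&U^\pm(y)=\sum_{n=0}^\infty c_n^\pm y^n,\qquad
c_0^\pm=E_0v^\pm,\qquad c_n^\pm=W_n^\pm c_{n-1}^\pm,\\
&W_n^\pm=\frac1n\,E_n^\pm B^\pm(A+z-n+1).
\end{split}
\end{equation}
Since $W_n^\pm$ is rational in $n$, these are matrix hypergeometric series; compare \cite{Tirao}. Each component $c^\pm_{n,k}$ is a finite linear combination of $b$ and the $v_{k'}$, with coefficients rational in $z$ and in the rates. For example, in Stein's model with heights $\pm1$ and no floor, put $s=r_++r_--z$. Then, for either sign,
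\begin{align*}
&c_{n+1,k}=\chi_k\,\frac{r_+c_{n,k+1}+r_-c_{n,k-1}-(s+n)c_{n,k}}{(n+1)k}\qquad(k\ne0),\\
&c_{n,0}=\frac{r_+c_{n,1}+r_-c_{n,-1}}{s+n}.
\end{align*}

For every active cell, (\ref{series}) gives
\[
k(n+1)c^\pm_{n+1,k}+nc^\pm_{n,k}=\bigl((A+z)c_n^\pm\bigr)_k,\qquad n\ge0.
\]
For $k\ne0$ this follows from the definition of $B^\pm$, and for $k=0$ from that of $E_n^\pm$ and $E_0$. These identities are the coefficients of $y^n$ in (\ref{okubo}). For an inactive cell, $U_k^\pm$ is the constant $c_{0,k}^\pm$.

\subsection{Convergence}

For $\rho>1$, let $\mathcal X_\rho$ be the Hilbert space of sequences with the norm
\[
\|w\|_\rho^2=\sum_k\rho^{-2|k|}|w_k|^2 .
\]
Let $\mathcal Y_\rho$ be the analogous space of sequences indexed by $k\le K$. Both contain all bounded sequences. On $\mathcal X_\rho$ we have $\|A\|\le\sum_j\|D_j\|\rho^{|j|}$ and $\|B^\pm\|\le1$. Moreover, $B^\pm$ is compact, because it is diagonal with entries tending to zero.

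On a compact subset of $\Omega$ we have $\|(n-z-D_0)^{-1}\|\le C/(n+1)$. Therefore $\|E_n^\pm\|\le1+C/n$. Also $\|A+z-n+1\|\le n+C$. It follows that
\begin{equation}\label{growth}
\|W_n^\pm\|\le1+C/n,\qquad \|W_n^\pm\cdots W_m^\pm\|\le(en)^C\quad(1\le m\le n),
\end{equation}
with $C$ independent of $\ell$. Thus the series (\ref{series}), viewed as linear maps of $(v,b)$, converge in operator norm for $|y|<1$. They are holomorphic in $y$ and in $z\in\Omega$, and they solve (\ref{okubo}) for the active cells. We only need $\alpha-1\le y\le\alpha$. There the convergence is geometric, and
\begin{equation}\label{Ubound}
|U_k^\pm(y)|\le C\rho^{|k|}\bigl(\|v\|_\rho+|b|\bigr).
\end{equation}

\subsection{Matching conditions}\label{matching}

The pieces must agree at the points $k+\alpha<\theta$, and $v_0$ must be the value at $0$. This gives one equation $L_k=0$ for each $k\le K$, where
\begin{equation}\label{rows}
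L_k=\begin{cases}
U_k^+(\alpha)-U_{k+1}^-(\alpha-1),&k<0,\\
v_0-U_0^-(0),&k=0,\\
U_k^-(\alpha-1)-U_{k-1}^+(\alpha),&0<k\le K.
\end{cases}
\end{equation}
These expressions are linear in $(v,b)$. Write $L=F(z)v-f(z)b$. This defines bounded operators $F(z):\mathcal Y_\rho\to\mathcal Y_\rho$ and $f(z):\mathbb C^d\to\mathcal Y_\rho$, holomorphic in $\Omega$. The matching conditions become
\begin{equation}\label{system}
F(z)v=f(z)b .
\end{equation}

Suppose that $\ell$ is finite. Given $L_0=0$, the equations with $k<\ell$ say just that $v_k=v_{k+1}$. Substitute $v_k=v_\ell$ for $k<\ell$ into the other equations. Then (\ref{system}) is equivalent to
\begin{equation}\label{finite}
\widetilde F(z)\,(v_\ell,\dots,v_K)^{\top}=\widetilde f(z)\,b ,
\end{equation}
where $\widetilde F(z)$ is a square matrix of order $(K-\ell+1)d$.

\section{Moment-generating function}

\subsection{Identification of the solution}\label{ident}

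Let $\re z\le0$, and let $v\in\mathcal Y_\rho$ be any solution of (\ref{system}). Define $u$ on the real line by
\begin{equation}\label{defu}
u(k+y)=\begin{cases}U_k^+(y),&0<y\le\alpha,\\ U_k^-(y),&\alpha-1<y\le0.\end{cases}
\end{equation}
This function has the following properties.
\begin{enumerate}
\item We have $u(k)=v_k$ for $k\le K$, and $u(x)=b$ for $x>\theta$. If $\ell$ is finite, then $u(x)=u(\ell)$ for $x\le\ell$, by Sec.~\ref{matching}.
\item The restrictions of $u$ to $(-\infty,0)$ and $(0,\theta]$ are continuous. At a nonzero integer $k<\theta$, both one-sided limits equal $v_k$. At the points $k+\alpha<\theta$, continuity is imposed by (\ref{rows}).
\item Equation (\ref{back}) holds in every active cell. By the definition of $E_0$, it also holds at $x=0$, with zero on the left side.
\item By (\ref{Ubound}), $|u(x)|\le C\rho^{x^-}$ for all $x$.
\end{enumerate}
Continuity at $0$ is not needed, because relaxation never carries a nonzero voltage to $0$.

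Fix $x\in[\ell,\theta]$. The function $t\mapsto e^{(z-\Lambda)t}u(xe^{-t})$ is continuous on $[0,\infty)$ and tends to zero. By property 3, except at finitely many $t$, its derivative is
\[
-\Lambda e^{(z-\Lambda)t}\sum_jP_j\,u(xe^{-t}+j).
\]
Integrating over $t$ and using property 1, we obtain
\[
u(x)=\int_0^\infty\Lambda e^{-\Lambda t}e^{zt}\sum_jP_j\,u\bigl(\max(xe^{-t}+j,\ell)\bigr)\,dt .
\]
In components, this says $u(x)_i=\E_{x,i}[e^{zt_1}u(X_1)_{\phi_1}]$. Iterating up to step $\min(n,\nu)$ gives
\[
u(x)_i=\E_{x,i}\bigl[e^{zT}b_{\phi(T)};\,\nu\le n\bigr]
+\E_{x,i}\bigl[e^{zt_n}u(X_n)_{\phi_n};\,\nu>n\bigr].
\]
By property 4 and the Cauchy--Schwarz inequality, the modulus of the last term is at most
\[
C\bigl(\E\rho^{2X_n^-}\bigr)^{1/2}\,\Prob(\nu>n)^{1/2}.
\]
This tends to zero by (\ref{expmom}) and (\ref{fires}). Hence
\begin{equation}\label{identified}
u(x)=M(z,x)\,b,\qquad x\in[\ell,\theta],\quad \re z\le0 .
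\end{equation}

\subsection{Solvability}\label{solv}

Put $(Sv)_k=v_{k+1}$ for $k<0$, and $(Sv)_k=0$ for $0\le k\le K$. On $\mathcal Y_\rho$ we have $\|S\|=1/\rho$, so $I-S$ is invertible.

Insert (\ref{series}) into (\ref{rows}) with $b=0$. The terms with $n=0$ give $v_k-v_{k+1}$ in every row $k\le-2$. They therefore differ from $I-S$ by an operator of finite rank. Each term with $n\ge1$ contains the compact factor $B^\pm$, and the sum of these terms converges in norm. Consequently,
\begin{equation}\label{fred}
F(z)=I-S+R(z),\qquad R(z)\ \text{compact},\quad z\in\Omega .
\end{equation}
So $F(z)$ is a Fredholm operator of index zero.

Let $\re z\le0$ and $F(z)v=0$. Then (\ref{identified}) with $b=0$, together with property 1, gives $v=0$. Hence $F(z)$ is invertible for $\re z\le0$, and
\begin{equation}\label{main}
M(z)=\bigl[F(z)^{-1}f(z)\bigr]_0 ,
\end{equation}
where the subscript selects the component $k=0$.

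For finite $\ell$, the kernels of $F$ and $\widetilde F$ are isomorphic, so $\widetilde F(z)$ is invertible as well. Cramer's rule gives
\begin{equation}\label{cramer}
M_{ii'}(z)=\frac{\det\widetilde F^{[ii']}(z)}{\det\widetilde F(z)} .
\end{equation}
Here $\widetilde F^{[ii']}$ is obtained from $\widetilde F$ by replacing the column that multiplies the $i$-th component of $v_0$ with the $i'$-th column of $\widetilde f$.

\subsection{Continuation to the complex plane}\label{cont}

Call a meromorphic operator function finitely meromorphic if all its Laurent coefficients of negative order have finite rank. Sums and products preserve this property. We use the meromorphic Fredholm theorem \cite[Theorem XIII.13]{RS4}. It states that if $G(z)$ is finitely meromorphic on a connected open set, its values are compact operators on a Hilbert space, and $I+G(z)$ is invertible at one point, then $I+G(z)$ is invertible outside a discrete set and its inverse is meromorphic.

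Each $E_n^\pm$, and also $E_0$, is finitely meromorphic in $\mathbb C$, since only the component $k=0$ of its values depends on $z$. Near a given point $z_0$, all the $E_n^\pm$ with $n$ greater than some $n_0$ are holomorphic, and (\ref{growth}) holds for $m>n_0$. Therefore $\sum_{n>n_0}y^nW_n^\pm\cdots W_{n_0+1}^\pm$ is holomorphic near $z_0$. It follows that $U^\pm(y)$, $R$ and $f$ are finitely meromorphic in $\mathbb C$. Apply the theorem to $G=(I-S)^{-1}R$. It shows that the right side of (\ref{main}) is meromorphic in $\mathbb C$. By Sec.~\ref{solv}, it is regular at every point with $\re z\le0$.

Each entry of (\ref{defM}), and each row sum, is the Laplace transform of a finite positive measure. By the identity theorem, it equals the corresponding expression from (\ref{main}) throughout its half-plane of convergence $\re z<z_*$. By Landau's theorem \cite[Ch.~II, Theorem 5b]{Widder}, a finite abscissa $z_*$ of such a transform is a singular point. Since $0$ is a regular point, $z_*>0$. For the row sum $\E_{0,i}e^{zT}$ the abscissa is finite, because $T$ is at least the exponentially distributed time of the first transition. So this abscissa is the smallest positive pole of the continued function.

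\subsection{Removal of the floor}\label{removal}

We now show that the infinite system is the limit of the finite ones, as in Hill's method of infinite determinants \cite{Hill}. In this subsection a subscript $\ell\le-1$ marks quantities for a finite floor. Quantities without it refer to $\ell=-\infty$.

Let $Z$ consist of $\mathbb C\setminus\Omega$ and the points at which $F(z)$ is not invertible on $\mathcal Y_2$. It is a discrete subset of the half-plane $\re z>0$. Let $z$ range over a compact set disjoint from $Z$, and take any $\rho>2$. On $\mathcal Y_\rho$, the range of $F(z)$ is closed by (\ref{fred}) and contains the dense subspace $\mathcal Y_2$. Since the index is zero, $F(z)$ is invertible on $\mathcal Y_\rho$. By continuity, its inverse is bounded uniformly in $z$.

The floor enters (\ref{series}) only through $B^\pm$. The difference $B_\ell^\pm-B^\pm$ is diagonal, and its nonzero entries equal $-1/k$ with $k\le\ell$. Its norm on $\mathcal X_\rho$ is at most $1/|\ell|$. Its norm from $\mathcal X_2$ to $\mathcal X_\rho$ is at most $(2/\rho)^{|\ell|}$. Up to a constant, the same bounds hold for $W^\pm_{m,\ell}-W^\pm_m$, uniformly in $m$. With the sign omitted,
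\[
W_{n,\ell}\cdots W_{1,\ell}-W_n\cdots W_1
=\sum_{m=1}^nW_{n,\ell}\cdots W_{m+1,\ell}\,(W_{m,\ell}-W_m)\,W_{m-1}\cdots W_1 .
\]
By (\ref{growth}), the other factors and the number of terms contribute only a power of $n$. This is summable against $\max(\alpha,1-\alpha)^n$. Hence
\begin{align}
&\|F_\ell-F\|_{\mathcal Y_\rho\to\mathcal Y_\rho}\le C/|\ell|,\label{d1}\\
&\|(F_\ell-F)v-(f_\ell-f)b\|_\rho\le C(2/\rho)^{|\ell|}\bigl(\|v\|_2+|b|\bigr).\label{d2}
\end{align}
By (\ref{d1}), for large $|\ell|$ the inverses $F_\ell^{-1}$ exist on $\mathcal Y_\rho$ and are uniformly bounded. Now take $v=F^{-1}fb\in\mathcal Y_2$. Then
\[
v-F_\ell^{-1}f_\ell\, b=F_\ell^{-1}\bigl[(F_\ell-F)v-(f_\ell-f)b\bigr].
\]
Since $\rho$ is arbitrary, (\ref{d2}) gives
\begin{equation}\label{superexp}
M(z)-M_\ell(z)=O\bigl(e^{-\gamma|\ell|}\bigr)\quad\text{for every }\gamma>0,
\end{equation}
uniformly on compact subsets of $\mathbb C\setminus Z$.

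For the distributions themselves there is a bound with explicit constants. Let
\[
r_-=\max_i\sum_{j<0}\sum_{i'}D_j(i,i'),\qquad m=|\ell|/g,
\]
and suppose that $m\ge r_->0$. Start both neurons at rest and drive them with the same input. They coincide until the first time $\sigma$ at which the voltage without a floor falls below $\ell$. Therefore $\{T\ne T_\ell\}\subset\{\sigma<T\}$ and $\min(\sigma,T)\le T_\ell$.

Put $\eta=g^{-1}\ln(m/r_-)$. The generator of $(V,\phi)$, applied to $e^{-\eta x}$, is at most
\[
\bigl(\eta x+r_-(e^{\eta g}-1)\bigr)e^{-\eta x}\le(\eta x+m)e^{-\eta x}\le e^{m}.
\]
The voltage is bounded up to time $\min(\sigma,T)$, so Dynkin's formula applies. It yields $e^{\eta|\ell|}\Prob(\sigma<T)\le1+e^m\E T_\ell$. Since $e^{\eta|\ell|}=(m/r_-)^m$,
\begin{equation}\label{explicit}
\Prob(T\ne T_\ell)\le(1+\E T_\ell)\left(\frac{e\,r_-}{m}\right)^{m}.
\end{equation}
Here $\E T_\ell$ is obtained from the finite formula (\ref{cramer}). It does not exceed $\E T$, since a floor can only raise the voltage.

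\subsection{Final formulas and moments}\label{final}

The results of Secs.~\ref{ident}--\ref{removal} can be stated together.

\begin{theorem}
Let the input be a finite-phase Markovian stream with finitely many integer heights, of either sign, that satisfies {\rm(A)}. Let $\theta>0$ and $\ell\in\{0,-1,\dots\}\cup\{-\infty\}$. Define $F(z)$ and $f(z)$ by {\rm(\ref{series})} and {\rm(\ref{rows})}.
\begin{enumerate}
\item[\rm(i)] For $\re z\le0$, the operator $F(z)$ is invertible on every $\mathcal Y_\rho$, and the moment-generating function of the ISI is
\[
M(z)=\bigl[F(z)^{-1}f(z)\bigr]_0 .
\]
For any other initial voltage in $[\ell,\theta]$, it is given by {\rm(\ref{defu})} and {\rm(\ref{identified})}.
\item[\rm(ii)] The right side is meromorphic in $\mathbb C$. For each initial phase $i$, its $i$-th row sum has a smallest positive pole $z_*$. The expectation $\E_{0,i}e^{zT}$ equals this row sum for $\re z<z_*$ and is infinite for real $z>z_*$.
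\item[\rm(iii)] If $\ell$ is finite, each entry of $M(z)$ is the ratio {\rm(\ref{cramer})} of two determinants of order $(\lfloor\theta\rfloor-\ell+1)d$.
\item[\rm(iv)] As $\ell\to-\infty$, these ratios converge to the function $M(z)$ of the neuron without a floor. The convergence has the rate {\rm(\ref{superexp})}, locally uniformly outside a discrete subset of $\re z>0$. If $|\ell|/g\ge r_->0$, the total variation distance between the two ISI distributions is at most the right side of {\rm(\ref{explicit})}.
\end{enumerate}
\end{theorem}

Without inhibition, a voltage started at rest never becomes negative. One may then take $\ell=0$, so the finite formula applies to the usual LIF neuron with any positive threshold and any excitatory stream of the class considered.

By (ii), all moments $\mu_n$ of the ISI are finite. To find them, put $b=\mathbf 1$ and differentiate (\ref{system}) at $z=0$. Starting from $v^{(0)}_k=\mathbf 1$ for all $k$, we obtain
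\begin{equation}\label{moments}
v^{(n)}=F(0)^{-1}\Bigl[f^{(n)}(0)\mathbf 1-\sum_{j=1}^n\binom nj F^{(j)}(0)\,v^{(n-j)}\Bigr],
\qquad \mu_n=v_0^{(n)} .
\end{equation}
The components of $\mu_n$ correspond to the initial phases. By Cauchy's inequalities on a small circle around $0$, every moment also converges at the rate (\ref{superexp}) as $\ell\to-\infty$.

\subsection{Incommensurate heights}\label{incomm}

Suppose now that the heights form an arbitrary finite set of nonzero real numbers. Let (A) hold, let there be no floor, and assume that $\kappa=\min_h|\theta-h|>0$, where $h$ runs over the heights. Round each height down to a multiple of $\delta$, and let $\epsilon<\delta$ be the largest rounding error. For small $\delta$ the rounded stream satisfies (A), so the Theorem applies to its ISI $T'$.

Start both neurons at rest, and let $N(t)$ count the input impulses. Up to time $T$ the two voltages satisfy $0\le V-V'\le\epsilon N$. In particular, $T\le T'$. Applying (ii) to one fixed small $\delta$, we see that $T$ has an exponential moment. Since $N$ is dominated by a Poisson process of rate $\Lambda$,
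\[
\E N(T)^2\le\sum_{n\ge0}\bigl(\E N(n+1)^4\bigr)^{1/2}\,\Prob(T>n)^{1/2}<\infty .
\]

If $T\ne T'$, then $0<V(T)-\theta\le\epsilon N(T)$. Impulses of each height arrive at a rate of at most $\Lambda$. The compensation formula therefore gives
\begin{multline*}
\Prob(T\ne T')\le\Prob\bigl(\epsilon N(T)>\kappa/2\bigr)\\
+\Lambda\sum_h\E\int_0^T 1\bigl\{0<V(t)+h-\theta\le\epsilon(N(t)+1)\le\kappa/2\bigr\}\,dt .
\end{multline*}
The first term is at most $2\epsilon\,\E N(T)/\kappa$. Where the indicator equals $1$, the voltage relaxes with speed $|V|\ge\kappa/2$. So the time interval on which $N(t)=n$ contributes at most $2\epsilon(n+1)/\kappa$, and each integral is at most $2\epsilon N(T)^2/\kappa$. Thus
\[
\Prob(T\ne T')\le C\epsilon
\]
with $C$ independent of $\delta$. Formula (\ref{main}) for the rounded heights therefore gives $M(z)$ with an error $O(\epsilon)$, uniformly in $\re z\le0$.

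\section{Analytical verification}

As a check, we evaluate (\ref{finite}) for threshold 2 and compare the result with (\ref{VSformula}). Let the input be Poisson, with heights $\pm1$ and rates $r_+>0$, $r_-\ge0$. Let $\theta=1+\alpha$ with $0<\alpha<1$, and let $\ell=0$ and $b=1$. For real $z\le0$, put
\[
s=r_++r_--z,\qquad\omega=\sqrt{r_+r_-},\qquad \zeta=s(s-r_-)-\omega^2 .
\]
The unknowns are $v_0=M$ and $v_1$. The equation $L_0=0$ reads $r_+v_1=(s-r_-)M$. The three active components $p=U_0^+$, $q=U_1^+$ and $w=U_1^-$ satisfy
\begin{align*}
yp'&=r_+q+r_-M-sp, & p(0)&=M,\\
(1+y)q'&=r_++r_-p-sq, & q(0)&=v_1,\\
(1+y)w'&=r_++r_-M-sw, & w(0)&=v_1 .
\end{align*}
The last equation gives
\[
w(y)=\frac{r_++r_-M}{s}+\frac{\zeta M-r_+^2}{r_+s}\,(1+y)^{-s}.
\]
Eliminating $q$ from the first two, we find that the Taylor coefficients of $p$ obey
\[
(s+1)p_1=r_+^2-\zeta M,\qquad
p_{n+1}=-\frac{(s+n)^2-\omega^2}{(n+1)(s+n+1)}\,p_n\quad(n\ge1).
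\]
Hence
\[
p(y)=M-(\zeta M-r_+^2)H(y),\qquad
H(y)=\frac{1-{}_2F_1(s-\omega,s+\omega;s+1;-y)}{s^2-\omega^2}.
\]
The remaining equation $L_1=0$ is $w(\alpha-1)=p(\alpha)$. Its solution is
\begin{equation}\label{gauss}
M(z)=\frac{r_+^2\,(\Psi-\alpha^s)}{\zeta\,\Psi-r_+(s-r_-)\alpha^s},\qquad
\Psi=1+r_+s\,\alpha^sH(\alpha).
\end{equation}
Since $\zeta-r_+^2=-z(2r_++r_--z)$, the mean ISI is
\begin{equation}\label{mean}
\mu_1=\frac{2r_++r_-}{r_+^2}+\frac{r_++r_-}{r_+^2}\,
\frac{\alpha^s}{\Psi-\alpha^s}\bigg|_{z=0}.
\end{equation}
For instance, $r_+=r_-=1$ gives $\mu_1=3+6\alpha^2(1+\alpha)/(3+3\alpha-3\alpha^2-\alpha^3)$.

As $\alpha\to0$, only the first term of (\ref{mean}) survives. It is the mean time in which a birth--death chain with rates $r_\pm$, reflected at $0$, goes from $0$ to $2$. This is the expected limit for a threshold just above one impulse height.

Finally, put $r_-=0$ and $r_+=r$. Then $s=r-z$ and $\zeta=s^2$. Pfaff's transformation gives
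\[
\alpha^s\,{}_2F_1(s,s;s+1;-\alpha)=s\beta^s\Phi(\beta,1,s),
\]
so that $\Psi=1-r\beta^s\Phi(\beta,1,s)+r\alpha^s/s$. Formula (\ref{gauss}) becomes
\[
M(z)=\frac{r^2}{s^2}\left[1+\frac zs\,\frac{\alpha^s}{1-r\beta^s\Phi(\beta,1,s)}\right].
\]
This is (\ref{VSformula}), which was derived in \cite{VS} by a different method and tested there by simulation.

\section{Conclusions}

The moment-generating function of the output ISI has been found for the LIF neuron with excitatory and inhibitory impulses of finitely many commensurate heights. The threshold may be any level above rest, and the input may be any finite-phase Markovian stream that satisfies (A). With a commensurate floor, or without inhibition, the answer is the finite ratio (\ref{cramer}). For Stein's model without a floor it is the exact formula (\ref{main}). That formula involves an infinite matrix, and the error of passing to a finite one is controlled by (\ref{superexp}) and (\ref{explicit}). All moments follow from (\ref{moments}). An exact formula of this kind for incommensurate heights has not been obtained here.

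\end{document}
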